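# Latent Sparse and Latent Low-Rank Regularization Agree up to Signs for Tensors of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent F-1 norm selects slices along every mode of a coefficient tensor. It was introduced as a replacement for the latent trace norm, which promotes low rank. We ask how different the two penalties are, and show that up to a constant factor the difference lies in the signs of the entries. With equal weights, the latent F-1 norm of any tensor is between 1 and 11 times its expected latent trace norm under independent random signs. Dually, the entries of any tensor can be signed so that all its mode unfoldings have spectral norm at most 43 times the largest slice norm. Neither constant depends on the dimensions or on the number of modes, whereas bounds from general matrix discrepancy theory grow with the number of modes. We also determine the comparison for arbitrary weights, up to a universal factor. In well-conditioned regression with sign-symmetric coefficients, it follows that the two estimators have comparable losses averaged along their regularization paths.

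**Keywords** *discrepancy; Khintchine inequality; latent norms; tensors*

## 1 Introduction

Tensor covariates arise when several features are measured at several locations and time lags. A regression on such data has many coefficients and needs a structural penalty. Two convex penalties start by splitting a $K$-way coefficient tensor into $K$ components. The latent trace norm asks the $k$-th component to have low rank along mode $k$ (Tomioka and Suzuki, 2013; Wimalawarne et al., 2016). Since low rank does not select features, Chen et al. (2022) proposed the latent F-1 norm, which asks the $k$-th component to have few nonzero slices along mode $k$. It is a latent group Lasso penalty (Obozinski et al., 2011) whose groups are the slices.

The F-1 norm ignores the signs of the entries and is never smaller than the trace norm. In this paper we ask whether it is, up to a constant, the smallest norm with these two properties. In other words, is slice sparsity all that remains of low rank once the signs are forgotten?

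For matrices the answer is known. The noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991), sharpened by Haagerup and Musat (2007), compares the expected trace norm of a randomly signed matrix with its best splitting into rows and columns. On the dual side, Lust-Piquard (1997) showed that a matrix with bounded rows and columns is dominated entrywise by one of bounded spectral norm. The stronger requirement that only signs be changed is the problem of Bilu and Linial (2006). For a single rectangular matrix, it is met by the results of Marcus et al. (2015) and Kyng et al. (2020).

These results cannot be applied to a tensor one mode at a time. The optimal latent components depend on the signs, so their entries are not independent. In the dual problem, one signing must serve $K$ unfoldings at once. Recent discrepancy theorems allow summands of higher rank (Jadbabaie et al., 2026; Kathuria, 2026). Each entry of a tensor contributes a summand of rank about $K$, and Kathuria's bound grows as the square root of the logarithm of the rank. Some growth is unavoidable for $K$ arbitrary arrangements of the same entries into matrices (Section 5.3).

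We show that the unfoldings of a tensor incur no such loss. We prove a Khintchine inequality for the latent trace norm (Theorem 1) and a simultaneous signing theorem (Theorem 2), both with constants independent of $K$. To our knowledge the first is new for every $K\ge3$, and the second is the first bound that is uniform in $K$. We then compare the two regression estimators (Theorem 3). The key observation is that $K-1$ of the fibers through an entry lie in one slice and meet only at that entry. All modes therefore draw on one bounded budget, and we design rounding procedures whose cost in each mode is charged to it.

Several tools come from earlier work. We use inverse matrices as barriers, following Batson et al. (2012), and release constraints by a counting argument, following Beck and Fiala (1981). Potentials that reserve room for unrounded coordinates are related to the formula of Lehner (1999), and appear in the two 2026 papers above; Jadbabaie et al. adapt theirs from Ezeunala and Jiang. Deleting entries to reduce the norm of one random matrix is studied by Rebrova and Vershynin (2018).

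## 2 Method

We first define the norms, and then encode all unfoldings in one graph.

**Notations.** Let $K\ge2$. A tensor $\mathcal W\in\mathbb R^{d_1\times\cdots\times d_K}$ has entries $W_i$ indexed by $I=[d_1]\times\cdots\times[d_K]$. The mode-$k$ slice $\mathcal W^{(j)}_{(k)}$ fixes the $k$-th index at $j$, and a mode-$k$ fiber fixes all the other indices. The unfolding $\mathcal W_{(k)}$ is the matrix whose rows are the mode-$k$ slices and whose columns are the mode-$k$ fibers. We write $\|\cdot\|_F$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{\rm op}$ for the Frobenius, trace and spectral norms. A star marks a dual norm, and $\circ$ is the entrywise product. Throughout, $\varepsilon$ is uniformly distributed on $\{\pm1\}^I$.

### 2.1 The Latent Norms

Fix positive weights, and number the modes so that $\lambda_1\le\lambda_2\le\cdots\le\lambda_K$. The latent F-1 norm and the latent trace norm are

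$$
\|\mathcal W\|_{F,1}=\inf_{\sum_k\mathcal W_k=\mathcal W}\sum_{k=1}^K\lambda_k\sum_{j=1}^{d_k}\|(\mathcal W_k)^{(j)}_{(k)}\|_F,\qquad
\|\mathcal W\|_{\rm tr}=\inf_{\sum_k\mathcal W_k=\mathcal W}\sum_{k=1}^K\lambda_k\|(\mathcal W_k)_{(k)}\|_{S_1}.
$$

The dual of an infimal convolution of norms is the maximum of their duals, so

$$
\|\mathcal Z\|^*_{F,1}=\max_{k,j}\frac{\|\mathcal Z^{(j)}_{(k)}\|_F}{\lambda_k},\qquad
\|\mathcal Z\|^*_{\rm tr}=\max_k\frac{\|\mathcal Z_{(k)}\|_{\rm op}}{\lambda_k}.
$$

When $\lambda_1<\lambda_2$, a correction is needed. We add the mode-1 fibers as groups and define

$$
\|\mathcal W\|_+=\inf_{\mathcal V}\Big\{\|\mathcal W-\mathcal V\|_{F,1}+\lambda_1\sum_{\text{mode-1 fibers }f}\|\mathcal V_f\|_2\Big\},\qquad
\rho=\max\Big\{\frac{\lambda_1}{\lambda_2},\frac1{\sqrt{d_1}}\Big\}.
$$

**Lemma 1.** *The dual norm $\|\mathcal Z\|_+^*$ is the largest Euclidean norm of a row or column of the matrices $\mathcal Z_{(k)}/\lambda_k$, $1\le k\le K$. Moreover,*

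$$
\|\mathcal W\|_{\rm tr}\le\|\mathcal W\|_+,\qquad \rho\,\|\mathcal W\|_{F,1}\le\|\mathcal W\|_+\le\|\mathcal W\|_{F,1},
$$

*and the factor $\rho$ is attained by a nonzero tensor. In particular, $\|\cdot\|_+=\|\cdot\|_{F,1}$ when $\lambda_1=\lambda_2$.*

### 2.2 The Slice–Fiber Graph

Fix $\mathcal Z$ with $\|\mathcal Z\|_+^*\le1$. For each mode $k$, form a bipartite graph on the mode-$k$ slices and the mode-$k$ fibers, and take the disjoint union of these $K$ graphs. An entry $i$ gives one edge $e=(k,i)$ in each mode. This edge joins the mode-$k$ slice $v(e)$ through $i$ to the mode-$k$ fiber $f(e)$ through $i$. When an edge is understood, $v$ and $f$ denote its endpoints. Put

$$
z_e=Z_i/\lambda_k,\qquad m_f=\sum_{e\ni f}z_e^2,\qquad \theta_e=m_{f(e)}-z_e^2 .
$$

Thus $\theta_e$ is the mass of the other entries in the fiber of $e$.

**Lemma 2 (fiber budget).** *Every vertex $u$ satisfies $\sum_{e\ni u}z_e^2\le1$, and every entry $i$ satisfies*

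$$
\sum_{k=1}^K\theta_{(k,i)}\le2. \tag{1}
$$

The following matrices are indexed by the vertices. Let $\mathbf E_u$ be the diagonal matrix unit at $u$. Let $\mathbf B_e$ have the value $z_e$ in positions $(v,f)$ and $(f,v)$, and zeros elsewhere. Given numbers $a_e$ on the edges and $c_u$ on the vertices, define

$$
\mathbf A(a)=\sum_ea_e\mathbf B_e,\qquad \mathbf M=\operatorname{diag}(c)-\mathbf A(a),\qquad \mathbf R=\mathbf M^{-1}. \tag{2}
$$

These matrices are block diagonal, with one block for each mode. If $a_{(k,i)}=x_i$ for all $k$ and $i$, then $\|\mathbf A(a)\|_{\rm op}=\|x\circ\mathcal Z\|^*_{\rm tr}$. Taking a Schur complement gives the implication

$$
\mathbf M\succ0,\quad c_v\le\alpha\text{ on slices},\quad c_f\le\beta\text{ on fibers}
\quad\Longrightarrow\quad\|\mathbf A(a)\|_{\rm op}\le\sqrt{\alpha\beta}. \tag{3}
$$

## 3 Comparison of the Penalties

The results of this section hold for every order, all dimensions and all positive weights. All proofs are in the Appendix.

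**Theorem 1.** *For every tensor $\mathcal W$,*

$$
\frac1{11}\|\mathcal W\|_+\le\mathbb E\|\varepsilon\circ\mathcal W\|_{\rm tr}\le\max_{x\in\{\pm1\}^I}\|x\circ\mathcal W\|_{\rm tr}\le\|\mathcal W\|_+ .
$$

*Consequently, the largest $\gamma$ such that $\mathbb E\|\varepsilon\circ\mathcal W\|_{\rm tr}\ge\gamma\|\mathcal W\|_{F,1}$ for all $\mathcal W$ lies in $[\rho/11,\rho]$.*

**Theorem 2.** *For every tensor $\mathcal Z$,*

$$
\|\mathcal Z\|_+^*\le\min_{x\in\{\pm1\}^I}\|x\circ\mathcal Z\|^*_{\rm tr}\le43\,\|\mathcal Z\|_+^* .
$$

*In particular, if every slice of $\mathcal Z$ has Frobenius norm at most 1, then one signing makes all $K$ unfoldings have spectral norm at most 43.*

*Remark 1.* The maximum in Theorem 1 is the smallest sign-invariant norm that dominates the latent trace norm. The question of Section 1 therefore has a positive answer exactly when $\rho$ is bounded away from zero. The three-way fits whose weights are reported by Chen et al. (2022) all have $\rho\ge0.3$.

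*Remark 2.* Conditioning on the magnitudes gives $\mathbb E\|\mathcal W\|_{\rm tr}\le\mathbb E\|\mathcal W\|_+\le11\,\mathbb E\|\mathcal W\|_{\rm tr}$ for every random tensor with independent symmetric entries. This includes the Gaussian coefficient tensors simulated by Chen et al. (2022).

We next consider the model $\mathbf y=\mathbf X\mathcal W+\mathbf s$, identifying tensors with their vectorizations. The design $\mathbf X$ and the error $\mathbf s$ are fixed, so any within-subject dependence is allowed. For a norm $\Omega$ and $t>0$, let $\hat{\mathcal W}_\Omega(t)$ minimize $\frac12\|\mathbf y-\mathbf X\mathcal V\|_2^2+t\,\Omega(\mathcal V)$. Its fitted values are unique. Define the path-averaged loss and the penalized approximation error by

$$
L_\Omega(t)=\int_0^1\big\|\mathbf X\big(\hat{\mathcal W}_\Omega(t/u)-\mathcal W\big)\big\|_2^2\,du,\qquad
\Gamma_\Omega(t)=\min_{\mathcal V}\Big\{\tfrac12\|\mathbf X(\mathcal W-\mathcal V)\|_2^2+t\,\Omega(\mathcal V)\Big\}.
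$$

**Lemma 3.** *If $t\ge4\,\Omega^*(\mathbf X^\top\mathbf s)$, then $\Gamma_\Omega(t)\le L_\Omega(t)\le\frac{10}3\Gamma_\Omega(t)$.*

**Theorem 3.** *Let $t>0$ satisfy $t\ge4\|\mathbf X^\top\mathbf s\|^*_{\rm tr}$. Then $L_{\rm tr}(t)\le\frac{10}3L_+(t)$ for every $\mathcal W$. Suppose further that $\mathbf D\preceq\mathbf X^\top\mathbf X\preceq\kappa\mathbf D$ for a diagonal $\mathbf D\succeq0$ and some $\kappa\ge1$, and that $\mathcal W=\varepsilon\circ\mathcal W^0$ for a fixed $\mathcal W^0$. Then, for every realization of the signs on the left,*

$$
L_+(t)\le37\,\kappa\;\mathbb E\,L_{\rm tr}(t).
$$

*Remark 3.* Theorem 3 compares actual losses. When $\lambda_1=\lambda_2$ and $\kappa$ is bounded, the slice-selecting estimator loses only a constant factor to the low-rank estimator on sign-symmetric coefficients. A quadratic inference function for a linear model is a least squares loss once its weight matrix is fixed. The theorem does not cover the continuously updated weight matrix of Chen et al. (2022).

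## 4 Algorithm

Theorems 1 and 3 follow from a procedure that receives random signs and deletes some entries. Theorem 2 follows from a procedure that chooses the signs and keeps every entry. Both use the graph of Section 2.2, with $\|\mathcal Z\|_+^*\le1$.

### 4.1 Deletion Algorithm

Order the entries by nonincreasing $|Z_i|$, breaking ties in a fixed way. Call the edge $(k,i)$ *leading* if $i$ is the first entry of its mode-$k$ fiber. The algorithm tests only the edges that are not leading. This is what allows the chance of a deletion to be charged to (1).

**Algorithm 1** Sequential deletion.

**Input:** $\mathcal Z$, signs $\varepsilon$, and $\eta\in(0,1)$. **Output:** $\delta\in\{0,1\}^I$.

Set $r=3\eta/20$ and $a=0$, with $c_v=1/r$ on slices and $c_f=1$ on fibers. For each entry $i$ in order, compute $\mathbf R$ from (2) and perform these steps.

1. For each non-leading edge $e=(k,i)$, put $\xi_e=R_{ff}+2(c_f+2z_e^2R_{vv})-3$.
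2. If some $\xi_e>3/2$, set $\delta_i=0$ and move to the next entry.
3. Otherwise set $\delta_i=1$, and set $a_e=\varepsilon_i$ on all $K$ edges of $i$.
4. For each leading edge of $i$, add $z_e^2$ to $c_v$. For each other edge of $i$, add $2z_e^2R_{ff}$ to $c_v$ and $2z_e^2R_{vv}$ to $c_f$.

### 4.2 Analysis of the Deletions

At a non-leading edge, the increments in step 4 make the inverse decrease on average.

**Lemma 4.** *Let $\mathbf M\succ0$, let $\mathbf H$ be symmetric, and let $\mathbf P\succeq\mathbf H\mathbf M^{-1}\mathbf H$. Then $\mathbf M+\mathbf P\pm\mathbf H\succ0$ and*

$$
\tfrac12(\mathbf M+\mathbf P+\mathbf H)^{-1}+\tfrac12(\mathbf M+\mathbf P-\mathbf H)^{-1}\preceq\mathbf M^{-1}.
$$

**Theorem 4.** *Algorithm 1 is well defined, and $\mathbb P(\delta_i=0)\le\eta$ for every entry $i$. For every realization of the signs,*

$$
\|\delta\circ\varepsilon\circ\mathcal Z\|^*_{\rm tr}\le\sqrt{10+\frac{40}{3\eta}} .
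$$

### 4.3 Signing Every Entry

A *state* consists of $x\in[-1,1]^I$, numbers $a_e\in[-1,1]$ on the edges, and numbers $c_v$ on the slices. It determines

$$
c_f=422+10\sum_{e\ni f}z_e^2a_e^2, \tag{4}
$$

and hence $\mathbf M$. When $\mathbf M\succ0$, each slice has the potential

$$
g_v=c_v+\operatorname{tr}(\mathbf U_v\mathbf R),\qquad
\mathbf U_v=\mathbf E_v+\sum_{e\ni v}(420-20a_e^2)\,z_e^2\,\mathbf E_{f(e)}. \tag{5}
$$

Let $J=\{i:|x_i|<1\}$ be the set of unrounded entries. A slice is *active* if it belongs to

$$
V_J=\Big\{v:\sum_{e=(k,i)\ni v,\ i\in J}\theta_e>9\Big\}.
$$

By (1), whatever the number of modes,

$$
|V_J|\le\tfrac29|J|. \tag{6}
$$

Call a state *admissible* if it meets three conditions:

- $\mathbf M\succ0$, and $c_v<3$ for every slice;
- $g_v<3$ for every active slice;
- $a_e=x_i$ for every edge $e=(k,i)$ at an active slice.

**Lemma 5.** *From an admissible state with $J\ne\emptyset$, one can reach an admissible state with fewer unrounded entries. Only the $x_i$ with $i\in J$, and the $c_v$ and $a_e$ at slices in $V_J$, are changed. The relation $a_{(k,i)}=x_i$ is preserved at all slices in $V_J$.*

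Repeating this step rounds all entries. The edges of an inactive slice stop following $x$, and the definition of $V_J$ bounds the error that this causes.

## 5 Examples

The examples below show the limits of the results. All weights equal 1.

### 5.1 Fixed Signs

Let every entry of a $d\times\cdots\times d$ tensor equal 1. Its unfoldings have rank one, so $\|\mathcal W\|_{\rm tr}\le d^{K/2}$. By duality, $\|\mathcal W\|_{F,1}\ge\|\mathcal W\|_F^2/\|\mathcal W\|_{F,1}^*=d^{(K+1)/2}$. Without a change of signs, the two norms can thus differ by a factor $\sqrt d$.

### 5.2 Embedded Matrices

Embed a matrix $\mathbf T$ in a $K$-way tensor by putting $T_{ij}$ at position $(i,j,\dots,j)$ and zeros elsewhere. The slice norms are the row and column norms of $\mathbf T$. The first unfolding is $\mathbf T$ padded with zero columns.

The $2\times2$ all-ones matrix gives $\|\mathcal W\|_{F,1}\ge2\sqrt2$ and $\mathbb E\|\varepsilon\circ\mathcal W\|_{\rm tr}\le1+\sqrt2$. So the constant 11 cannot be replaced by a number below 1.17.

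Next take the biadjacency matrix of a ball in the $n$-regular tree. Its rows and columns have norm at most $\sqrt n$. All its signings have the same spectral norm, which tends to $2\sqrt{n-1}$ as the radius grows. So 43 cannot be replaced by a number below 2, for any $K$.

Finally, let $\mathbf T$ be block diagonal with many $n\times n$ blocks whose entries equal $n^{-1/2}$, as in Seginer (2000). With enough blocks, random signs leave some block constant with high probability, and the spectral norm is then $\sqrt n$. Hence the minimum in Theorem 2 cannot be replaced by an expectation, and Theorem 4 needs its deletions.

### 5.3 Arbitrary Arrangements

Let $n$ be even, and take $n^2$ entries equal to $n^{-1/2}$. For each set containing half of the entries, choose an $n\times n$ arrangement that places this set in the first $n/2$ rows. This gives $K\le2^{n^2}$ matrices, all with unit rows and columns. Every signing is constant on one of these sets. The corresponding matrix then has spectral norm at least

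$$
\sqrt{n/2}\ge2^{-1/2}(\log_2K)^{1/4}.
$$

Row and column bounds alone therefore cannot give a constant independent of $K$.

## 6 Conclusion

When the two smallest weights are comparable, the latent F-1 norm is equivalent to the latent trace norm with random signs. Its dual is equivalent to the dual trace norm with the best signs. The constants depend on neither the order nor the dimensions, and adding one family of fibers extends both statements to all weights. Our constants are not claimed to be sharp, and it remains open whether the best ones are the same for all $K\ge2$. It is also open whether one signing can bound every matricization, including those that group several modes into rows, by a constant independent of $K$.

## Appendix

*Proof of Lemma 1.* By duality, $\|\mathcal Z\|_+^*$ is the maximum of $\|\mathcal Z\|_{F,1}^*$ and the numbers $\|\mathcal Z_f\|_2/\lambda_1$ over mode-1 fibers $f$. This accounts for all rows, and for the columns of the first unfolding. For $k\ge2$, a mode-$k$ fiber lies in a mode-1 slice and $\lambda_k\ge\lambda_1$, so the remaining columns do not raise the maximum. It follows that

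$$
\|\mathcal Z\|_{F,1}^*\le\|\mathcal Z\|_+^*\le\|\mathcal Z\|_{\rm tr}^*.
$$

Suppose $\|\mathcal Z\|_{F,1}^*\le1$. A mode-1 fiber lies in a mode-2 slice, and each of its $d_1$ entries has modulus at most $\lambda_1$. Its norm is therefore at most $\min\{\lambda_2,\lambda_1\sqrt{d_1}\}=\lambda_1/\rho$. Hence $\|\cdot\|_+^*\le\rho^{-1}\|\cdot\|_{F,1}^*$, and dualizing gives the stated inequalities.

Let $\mathcal W$ equal $d_1^{-1/2}$ on one mode-1 fiber and zero elsewhere. Then $\|\mathcal W\|_+\le\lambda_1$, $\|\mathcal W\|_F=1$ and $\|\mathcal W\|_{F,1}^*=\rho/\lambda_1$. Thus $\|\mathcal W\|_{F,1}\ge\lambda_1/\rho$, and the factor $\rho$ is attained. □

*Proof of Lemma 2.* The vertex bound is Lemma 1, and it gives $\theta_{(1,i)}\le1$. After $i$ is removed, the fibers through $i$ in modes $2,\dots,K$ are disjoint subsets of the mode-1 slice through $i$. Since $\lambda_k\ge\lambda_1$,

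$$
\sum_{k\ge2}\theta_{(k,i)}\le\lambda_1^{-2}\|\mathcal Z^{(i_1)}_{(1)}\|_F^2\le1. \qquad\square
$$

*Proof of Lemma 3.* Put $\mathbf b=\mathbf X^\top\mathbf s$. The estimator $\hat{\mathcal W}(\tau)$ attains

$$
G(\tau)=\min_{\mathcal V}\Big\{\tfrac12\|\mathbf X(\mathcal W-\mathcal V)\|_2^2-\langle\mathbf b,\mathcal V\rangle+\tau\,\Omega(\mathcal V)\Big\}.
$$

The function $G$ is finite and concave on $(0,\infty)$, with supergradient $\omega(\tau)=\Omega(\hat{\mathcal W}(\tau))$. So $\omega$ is nonincreasing and equals $G'$ almost everywhere. From $|\langle\mathbf b,\mathcal V\rangle|\le t\,\Omega(\mathcal V)/4$ we get

$$
\tfrac34\Gamma_\Omega(t)\le G(t)\le\tfrac54\Gamma_\Omega(t),\qquad G(t)\ge\tfrac34\,t\,\omega(t), \tag{7}
$$

and $0\le G(\tau)\le\frac12\|\mathbf X\mathcal W\|_2^2$ for $\tau\ge t$. Substitute $\tau=t/u$ and integrate the derivative of $G(\tau)/\tau$:

$$
L_\Omega(t)=2t\int_t^\infty\frac{G(\tau)-\tau G'(\tau)+\langle\mathbf b,\hat{\mathcal W}(\tau)\rangle}{\tau^2}\,d\tau
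=2G(t)+2t\int_t^\infty\frac{\langle\mathbf b,\hat{\mathcal W}(\tau)\rangle}{\tau^2}\,d\tau .
$$

The last term has modulus at most $t\,\omega(t)/2\le\frac23G(t)$. Hence $\frac43G(t)\le L_\Omega(t)\le\frac83G(t)$, and (7) finishes the proof. □

*Proof of Lemma 4.* Multiplying on both sides by $\mathbf M^{-1/2}$, we may assume $\mathbf M=\mathbf I$. Then $\mathbf I+\mathbf P\pm\mathbf H\succeq\mathbf I\pm\mathbf H+\mathbf H^2\succ0$. Inversion reverses this order, and every eigenvalue $h$ of $\mathbf H$ satisfies

$$
\frac12\Big(\frac1{1+h+h^2}+\frac1{1-h+h^2}\Big)=\frac{1+h^2}{1+h^2+h^4}\le1. \qquad\square
$$

*Proof of Theorem 4.* Initially $\mathbf M\succ0$. The decision $\delta_i$ and the increments in step 4 depend only on the signs of earlier entries. An accepted entry changes each block of $\mathbf M$ through a single edge $e$, and there are two cases.

If $e$ is leading, then before the update the row of $f$ in $\mathbf M$ has only its diagonal entry $c_f=1$. After the update, the Schur complement of that entry equals the old block with $f$ removed. So the block stays positive definite, and its inverse is unchanged outside the row and column of $f$. The entry $R_{ff}$ changes from 1 to $1+z_e^2R_{vv}$.

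If $e$ is not leading, every vector $\zeta$ satisfies

$$
\zeta^\top\mathbf B_e\mathbf R\mathbf B_e\zeta\le2z_e^2\big(R_{ff}\zeta_v^2+R_{vv}\zeta_f^2\big).
$$

Lemma 4 applies with $\mathbf H=\mathbf B_e$ and with $\mathbf P$ the diagonal increment of step 4. The block stays positive definite, and the conditional expectation of its new inverse is at most its old inverse.

Thus the algorithm is well defined. For each slice, $R_{vv}$ is a supermartingale, so $\mathbb ER_{vv}\le r$ at all times. For a fiber $f$ with leading edge $e_1$, the conditional mean of $R_{ff}$ can increase only when $e_1$ is processed. Just before a non-leading edge $e\ni f$ is tested, we therefore have

$$
\mathbb ER_{ff}\le1+rz_{e_1}^2,\qquad \mathbb E\big(c_f+2z_e^2R_{vv}\big)\le1+2r\,(m_f-z_{e_1}^2).
$$

Now $z_{e_1}^2\le\theta_e$ because $e_1\ne e$, and $m_f-z_{e_1}^2\le\theta_e$ because $z_e^2\le z_{e_1}^2$. Hence $\mathbb E\xi_e\le5r\theta_e$.

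Write $\bar c=c_f+2z_e^2R_{vv}\ge1$. Positive definiteness gives $R_{ff}\ge1/c_f\ge1/\bar c$, so

$$
\xi_e\ge1/\bar c+2\bar c-3\ge0. \tag{8}
$$

Markov's inequality and (1) now give

$$
\mathbb P(\delta_i=0)\le\frac23\sum_{k=1}^K5r\,\theta_{(k,i)}\le\frac{20r}3=\eta .
$$

At an accepted non-leading edge we have $\xi_e\le3/2$. Since $\bar c\ge1$, this gives $R_{ff}\le5/2$. It also gives $\bar c\le2$, because the middle expression in (8) increases on $[1,\infty)$ and equals $3/2$ at 2. At the end, therefore, $c_f\le2$ on fibers, and $c_v\le1/r+5$ on slices by Lemma 2. The norm bound follows from (3). □

*Proof of Theorem 1.* The norm $\|\cdot\|_+$ is invariant under sign changes, so the upper bound follows from Lemma 1.

For the lower bound, choose $\mathcal Z$ with $\|\mathcal Z\|_+^*\le1$ and $\langle\mathcal Z,\mathcal W\rangle=\|\mathcal W\|_+$. Sign invariance forces $Z_iW_i\ge0$ for all $i$. Theorem 4 with $\eta=1/3$ gives $\|\delta\circ\varepsilon\circ\mathcal Z\|_{\rm tr}^*\le\sqrt{50}$ and $\mathbb E\delta_i\ge2/3$. Therefore

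$$
\mathbb E\|\varepsilon\circ\mathcal W\|_{\rm tr}\ge\frac1{\sqrt{50}}\sum_i(\mathbb E\delta_i)\,Z_iW_i\ge\frac2{3\sqrt{50}}\|\mathcal W\|_+\ge\frac1{11}\|\mathcal W\|_+ .
$$

The statement about $\gamma$ follows from Lemma 1, including its equality case. □

*Proof of Lemma 5.* Fix $J$ and $V_J$ at their current values. Call $e=(k,i)$ *moving* if $i\in J$ and $v(e)\in V_J$. Take $(x_i)_{i\in J}\in[-1,1]^J$ and $(c_v)_{v\in V_J}$ as variables. Set $a_e=x_i$ on moving edges, keep the rest of the state fixed, and define $c_f$ by (4). On the domain where $\mathbf M\succ0$ and $g_v<3$ for all $v\in V_J$, consider

$$
\Psi=\sum_{v\in V_J}\frac1{3-g_v}+\operatorname{tr}\mathbf R-\sum_{i\in J}x_i^2 .
$$

The domain contains the current state, and it is bounded because $0<c_v<g_v<3$ for $v\in V_J$. On a sublevel set of $\Psi$, both $3-g_v$ and the least eigenvalue of $\mathbf M$ are bounded away from zero. Sublevel sets are therefore compact, and $\Psi$ has a minimizer.

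Shrinking $J$ can only shrink $V_J$, so every point of the domain is an admissible state. It suffices to show that the minimizer has $|x_i|=1$ for some $i\in J$. Suppose that it does not. We construct a curve through the minimizer along which $\Psi$ has negative second derivative. Below, quantities without an argument $t$ are evaluated at the minimizer.

*Step 1: the curve.* For $h\in\mathbb R^J$, put $h_e=h_i$ on moving edges $e=(k,i)$, and $h_e=0$ on all other edges. Let

$$
x_i(t)=x_i+th_i,\qquad c_v(t)=c_v+10t^2\sum_{e\ni v}z_e^2h_e^2R_{ff}.
$$

This curve stays in the domain for small $|t|$. By (4), $\mathbf M(t)=\mathbf M+t\mathbf H+t^2\mathbf P$, where $\mathbf H=\sum_eh_e\mathbf H_e$, $\mathbf P=\sum_eh_e^2\mathbf P_e$, and

$$
\mathbf H_e=20z_e^2a_e\mathbf E_f-\mathbf B_e,\qquad \mathbf P_e=10z_e^2(R_{ff}\mathbf E_v+\mathbf E_f).
$$

With $\mathbf Q=\mathbf{RHRHR}\succeq0$, the inverse expands as

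$$
\mathbf R(t)=\mathbf R-t\,\mathbf{RHR}+t^2(\mathbf Q-\mathbf{RPR})+O(t^3). \tag{9}
$$

*Step 2: one edge.* For a moving edge, $g_v<3$ implies $R_{vv}+400z_e^2R_{ff}<3$. Hence $\sqrt{R_{vv}}+20|z_e|\sqrt{R_{ff}}\le\sqrt6$. For any vector $\zeta$, the vector $\mathbf H_e\zeta$ has coordinate $-z_e\zeta_f$ at $v$, coordinate $20z_e^2a_e\zeta_f-z_e\zeta_v$ at $f$, and zeros elsewhere. The triangle and Cauchy–Schwarz inequalities give

$$
\|\mathbf R^{1/2}\mathbf H_e\zeta\|_2^2\le z_e^2\big(\sqrt{R_{ff}}\,|\zeta_v|+\sqrt6\,|\zeta_f|\big)^2\le7z_e^2\big(R_{ff}\zeta_v^2+\zeta_f^2\big).
$$

That is,

$$
\mathbf H_e\mathbf R\mathbf H_e\preceq\tfrac7{10}\mathbf P_e. \tag{10}
$$

*Step 3: one slice.* By (5) and (9), the coefficient of $t^2$ in $g_v(t)$ is

$$
\sum_{e\ni v}z_e^2\Big[-10h_e^2R_{ff}+40a_eh_e(\mathbf{RHR})_{ff}\Big]+\operatorname{tr}\big(\mathbf U_v(\mathbf Q-\mathbf{RPR})\big).
$$

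Cauchy–Schwarz gives $|(\mathbf{RHR})_{ff}|\le\sqrt{R_{ff}Q_{ff}}$. Since $|a_e|\le1$, the bracket is at most $40Q_{ff}$. Also $\operatorname{tr}(\mathbf U_v\mathbf Q)\ge400\sum_{e\ni v}z_e^2Q_{ff}$. The coefficient is thus at most

$$
\operatorname{tr}\Big(\mathbf U_v\big(\tfrac{11}{10}\mathbf Q-\mathbf{RPR}\big)\Big). \tag{11}
$$

By (9), the coefficient of $t^2$ in $\operatorname{tr}\mathbf R(t)$ obeys the same bound with $\mathbf I$ in place of $\mathbf U_v$.

*Step 4: the direction.* Each $g_v'(0)$ is linear in $h$. By (6), the subspace

$$
\mathcal L=\{h\in\mathbb R^J:g_v'(0)=0\text{ for all }v\in V_J\}
$$

has dimension at least $\frac79|J|$. Define $\mathbf S=\mathbf R\big(\mathbf I+\sum_{v\in V_J}(3-g_v)^{-2}\mathbf U_v\big)\mathbf R\succ0$ and the quadratic forms

$$
q(h)=\operatorname{tr}(\mathbf{SHRH}),\qquad p(h)=\operatorname{tr}(\mathbf{SP})+\|h\|_2^2 .
$$

For $h\in\mathcal L$, (11) shows that the coefficient of $t^2$ in $\Psi(t)$ is at most $\frac{11}{10}q(h)-p(h)$.

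The form $q$ is positive semidefinite, and $p$ is diagonal and positive definite. Distinct edges $e,e'$ of the same entry lie in different blocks, so $\mathbf H_e\mathbf R\mathbf H_{e'}=0$. By (10), $q\le\frac7{10}p$ on every coordinate vector. The trace of $q$ relative to the inner product $p$ is therefore at most $\frac7{10}|J|$, and restriction to $\mathcal L$ cannot increase it.

Hence some $h\in\mathcal L$ has $p(h)=1$ and $q(h)\le\frac7{10}\cdot\frac97=\frac9{10}$. For this $h$, the coefficient of $t^2$ in $\Psi(t)$ is at most $\frac{99}{100}-1<0$. This contradicts minimality. □

*Proof of Theorem 2.* The lower bound follows from Lemma 1. For the upper bound, assume $\|\mathcal Z\|_+^*\le1$. The state $x=0$, $a=0$, $c_v=1$ is admissible, since $g_v\le2+420/422<3$. Applying Lemma 5 repeatedly gives an admissible state with $x\in\{\pm1\}^I$. By (4), $c_f\le432$, so (3) gives

$$
\|\mathbf A(a)\|_{\rm op}\le\sqrt{3\cdot432}=36.
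$$

For $e=(k,i)$ put $\Delta_e=x_i-a_e$, so that $|\Delta_e|\le2$. Let $E_0$ be the set of edges with $\Delta_e\ne0$. Fix a slice $v$, and consider the first state in the sequence at which $v$ is inactive. Such a state exists because $V_\emptyset=\emptyset$. In that state $a_e=x_i$ on all edges at $v$. Afterwards these $a_e$ do not change, and neither do the entries already rounded. So every edge of $E_0$ at $v$ belongs to an entry that was unrounded in that state. Inactivity and Lemma 2 give

$$
\sum_{e\in E_0,\ e\ni v}m_{f(e)}=\sum_{e\in E_0,\ e\ni v}(\theta_e+z_e^2)\le10 .
$$

For a vector $\zeta$ indexed by slices, Cauchy–Schwarz within each fiber now yields

$$
\sum_f\Big(\sum_{e\in E_0,\ e\ni f}\Delta_ez_e\zeta_{v(e)}\Big)^2\le4\sum_fm_f\sum_{e\in E_0,\ e\ni f}\zeta_{v(e)}^2\le40\|\zeta\|_2^2 .
$$

Thus $\|\mathbf A(\Delta)\|_{\rm op}\le\sqrt{40}$, and

$$
\|x\circ\mathcal Z\|_{\rm tr}^*=\|\mathbf A(a+\Delta)\|_{\rm op}\le36+\sqrt{40}<43. \qquad\square
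$$

*Proof of Theorem 3.* Since $\|\cdot\|_+^*\le\|\cdot\|_{\rm tr}^*$, Lemma 3 applies to both norms. We drop the argument $t$. The first claim is the chain $L_{\rm tr}\le\frac{10}3\Gamma_{\rm tr}\le\frac{10}3\Gamma_+\le\frac{10}3L_+$.

Let $\Gamma^D_\Omega$ denote $\Gamma_\Omega$ with $\mathbf X$ replaced by $\mathbf D^{1/2}$, so that $\Gamma^D_\Omega\le\Gamma_\Omega\le\kappa\Gamma^D_\Omega$. Write $D_i$ for the diagonal entries of $\mathbf D$. Fenchel duality gives

$$
\Gamma^D_\Omega=\max\Big\{\sum_{i:D_i>0}\Big(Z_iW_i-\frac{Z_i^2}{2D_i}\Big):\ \Omega^*(\mathcal Z)\le t,\ \ Z_i=0\text{ whenever }D_i=0\Big\}. \tag{12}
$$

The value $\Gamma_+^D$ does not depend on the signs of $\mathcal W$. Let $\mathcal Z$ attain it at $\mathcal W^0$. Every summand in (12) is then nonnegative, because setting an entry of $\mathcal Z$ to zero preserves feasibility.

Apply Theorem 4 to $\mathcal Z/t$ with $\eta=1/3$. The tensor $\delta\circ\varepsilon\circ\mathcal Z/\sqrt{50}$ is feasible in (12) for the trace norm. At $\mathcal W=\varepsilon\circ\mathcal W^0$ it gives

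$$
\Gamma^D_{\rm tr}\ge\sum_{i:D_i>0}\delta_i\Big(\frac{Z_iW^0_i}{\sqrt{50}}-\frac{Z_i^2}{100D_i}\Big)\ge\frac1{\sqrt{50}}\sum_{i:D_i>0}\delta_i\Big(Z_iW_i^0-\frac{Z_i^2}{2D_i}\Big).
$$

Taking expectations gives $\mathbb E\Gamma^D_{\rm tr}\ge\Gamma^D_+/11$. Therefore

$$
L_+\le\tfrac{10}3\kappa\,\Gamma_+^D\le\tfrac{110}3\kappa\,\mathbb E\Gamma_{\rm tr}^D\le37\kappa\,\mathbb EL_{\rm tr}. \qquad\square
$$
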